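# Quantum diffusion map with setup exponent 28/27 for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion map embeds $N$ data vectors in $\mathbb R^d$ using the leading eigenvectors of a random walk on their Gaussian kernel graph. We give a quantum algorithm, in the qRAM model, that eigen-decomposes this walk to additive error $\epsilon$ with no assumption on the geometry of the data. A one-time setup takes time $d\,\epsilon^{-2}N^{28/27+o(1)}$. Each eigen-decomposition then takes time $\sqrt{\kappa_D}\,\epsilon^{-1-1/\nu}\operatorname{polylog}N$, apart from preparing its input state. Here $\kappa_D$ is the condition number of the degree matrix and $\nu$ is any fixed positive integer. For a fixed number of coordinates, fixed accuracy and fixed spectral gaps, the diffusion map is obtained in classical form in total time $dN^{1.038}$, whatever the value of $\kappa_D$. The exponent is $2$ in the original quantum diffusion map and $1.173$ for methods based on kernel density estimation. We also prove that $\Omega(N)$ setup queries are necessary whenever an eigen-decomposition uses $o(\sqrt N)$ queries.

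## I. INTRODUCTION

High-dimensional data often have only a few important degrees of freedom. The diffusion map (DM) [1] finds them by running a random walk on the data and keeping its slowest modes. The transition matrix is dense, so even writing it down takes quadratic time.

Sornsaeng, Dangniam, Palittapongarnpim and Chotibut [2] proposed a quantum diffusion map (qDM). Their main theorem states an eigen-decomposition time $O(\kappa_D^{0.625}\log^3N+\kappa_D^{1.25}\log^2N)$ at fixed accuracy. Their full bound grows as $\epsilon^{-8}$ when all error parameters equal $\epsilon$. Tomography then gives the map in expected time $N^2\operatorname{polylog}N$, provided that $\kappa_D$ is bounded and the initial state overlaps all eigenvectors evenly.

That analysis does not account for the trace normalization of its density matrices. We show in Theorem 2 that its polylogarithmic bound cannot hold for general data given only the qRAM oracle. The question is therefore how much preprocessing makes such a bound true.

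Later quantum algorithms treat kernels with hierarchical structure [3], estimate local geometric quantities [4], or take a block-encoding of the normalized graph operator as given [5]. For arbitrary data, the quantum sparsifier of Apers and de Wolf [6] takes about $N^{3/2}$ time. The best exponent we know of in the literature is classical. The density estimator of Charikar, Kapralov, Nouri and Siminelakis [7] gives degrees, nonnegative matrix–vector products and the top eigenvector of the kernel matrix in time $dN^{1.173+o(1)}$ at fixed accuracy [8–10].

We obtain a setup time of $dN^{28/27+o(1)}$ at fixed accuracy, assuming only qRAM. After the setup, the eigen-decomposition is polylogarithmic in $N$ for fixed $\kappa_D$ and $\epsilon$. Compared with Ref. [2], the power of $\kappa_D$ falls from $1.25$ to $0.5$, and the power of $1/\epsilon$ falls from $8$ to nearly $1$. The leading coordinates can be read out with no dependence on $\kappa_D$ or on an initial state, provided that a spectral gap follows them. Theorem 1 and Lemma 3 give the precise statements.

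We build on several earlier ideas.

- The reduction of kernel sums to density-constrained neighbor search is from Ref. [7].
- Recentering and asymmetric spherical filters are from Refs. [11, 12]. Asymmetric hashing was applied to density estimation in Ref. [13], with gains that require much larger space.
- Quantum search has been combined with hashing in lattice sieving [14]. We use Montanaro's tree search [15].
- Skeleton decompositions from sampled rows and columns appear, for example, in Refs. [16, 17].

Two ingredients are new. The first is a filter rule, with its analysis, that gives the exponent $28/27$. The second is a sparse factorization of the transition matrix, which need not have low rank, in a form suited to Low's Hamiltonian simulation [18].

Section II fixes the notation and Sec. III outlines the algorithm. Sections IV and V construct and eigen-decompose the transition matrix. Section VI states the complexity, and Sec. VII discusses its limits. The remaining proofs are in Appendices A and B.

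## II. CLASSICAL DIFFUSION MAP

Let $x_0,\dots,x_{N-1}\in\mathbb R^d$ with $d\le N$. We rescale the data so that the bandwidth is one, and define

$$K_{ij}=e^{-\|x_i-x_j\|^2/2},\qquad d_i=\sum_jK_{ij},\qquad D=\operatorname{diag}(d_i).$$

Then $1\le d_i\le N$, and $\kappa_D=d_{\max}/d_{\min}$. The transition matrix $P=D^{-1}K$ is similar to

$$S=D^{-1/2}KD^{-1/2}.$$

Let $S$ have eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge0$ and orthonormal eigenvectors $s_k$. The right eigenvectors of $P$ are $v_k=D^{-1/2}s_k$. The DM with $m$ coordinates at time $t$ sends $x_i$ to $(\lambda_k^tv_k(i))_{k=1}^m$.

## III. ROADMAP OF THE ALGORITHM

The setup finds a small random set of kernel entries by quantum search. From these entries it estimates $D$ and writes $S$ approximately as a short sum of products of functions of sparse matrices. The eigen-decomposition applies quantum phase estimation (QPE) to this sum.

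### A. Data access and accuracy

We assume a classical memory that can be read in superposition at polylogarithmic cost (qRAM). Scalar arithmetic and Gaussian sampling have polylogarithmic cost, and we do not track rounding errors. Matrix norms are operator norms, and $\tilde O$ hides powers of $\log N$. "With high probability" (w.h.p.) means with probability at least $1-N^{-c}$ for any prescribed constant $c$. Throughout, $N$ is large and $1/N\le\epsilon\le1/10$.

An *$\epsilon$-approximation* consists of a diagonal matrix $\tilde D$ and a real symmetric matrix $\tilde S$ such that

$$|\tilde d_i/d_i-1|\le\epsilon\ \text{ for all } i,\qquad\|\tilde S-S\|\le\epsilon .$$

Let $(\tilde\lambda_k,\tilde s_k)$ be the ordered eigenpairs of $\tilde S$. Weyl's inequality gives $|\tilde\lambda_k-\lambda_k|\le\epsilon$.

An *$\epsilon$-eigen-decomposition* is a circuit that is given a unitary preparing $|\psi_0\rangle=\sum_k\beta_k|\tilde s_k\rangle$. It outputs, to within distance $1/N$, the normalization of

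$$\sum_k\beta_k\,|\chi_k\rangle\otimes\tilde D^{-1/2}|\tilde s_k\rangle. \tag{1}$$

Here $|\chi_k\rangle$ is a unit vector on an eigenvalue register and work qubits. Its eigenvalue register holds only numbers within $\epsilon$ of $\tilde\lambda_k$. This is the task of the main theorem of Ref. [2], with the errors made explicit.

### B. Sampling the kernel matrix

Put

$$L=\ln N,\quad \mu=\epsilon/L^4,\quad M=\lceil L^2/\mu^2\rceil,\quad \ell=\lceil\log_2N\rceil,\quad p_a=2^a/N\quad(0\le a\le\ell).$$

A *sample of level $a$* consists of $M$ independent batches, each containing $2^a$ independent uniform indices. If index $j$ is drawn $c_j$ times, we represent the sample by

$$\Omega=\operatorname{diag}\Big(\sqrt{c_j/(Mp_a)}\Big),\qquad \mathbb E\,\Omega^2=I.$$

A *scale* is a power of two $\theta\in[1,2^\ell]$. The *level* of $K_{ij}$ at scale $\theta$ is the least $a\ge0$ with $K_{ij}\le p_a\theta$. If $d_i\le\theta$, then row $i$ has at most $2/p_a$ entries of level $a$. The next lemma, proved in Appendix A, lets us find those whose column was sampled.

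**Lemma 1 (Neighbor search).** *Let $Y$ be a list of $n$ data points, let $\Lambda>0$, and suppose that $H=ne^\Lambda\le2N$. Call a data point $q$ light if*

$$\sum_{y\in Y}\min\{1,e^{\Lambda-\|q-y\|^2/2}\}\le L^2.$$

*After classical preprocessing in time $dH^{28/27}N^{o(1)}$, a quantum algorithm running in time $dH^{1/27}N^{o(1)}$ lists w.h.p., for any given light $q$, all $y\in Y$ with $\|q-y\|^2/2\le\Lambda$.*

Apply the lemma to a batch of level $a\ge1$, with $e^{-\Lambda}=p_a\theta/2$. Then $H=2N/\theta$. If $d_i\le\theta$, the lightness sum for $x_i$ has independent terms in $[0,1]$ and mean at most $2$. Hence $x_i$ is light w.h.p.

If $\Lambda\le0$, the level is empty. Batches of level $0$ have one element and are checked directly. We can therefore list the sampled entries of level $a$, in all rows with $d_i\le\theta$, in total time

$$dMN^{1+o(1)}(N/\theta)^{1/27}. \tag{2}$$

## IV. QUANTUM SUBROUTINE FOR THE TRANSITION MATRIX

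### A. Degree matrix

We process the scales in decreasing order. Initially all rows are active, and we maintain $d_i\le\theta$ for every active row.

At scale $\theta$, draw a fresh sample $\Omega_a$ of each level. For each active $i$, compute

$$\hat d_i=\sum_a\ \sum_{j:\,K_{ij}\text{ has level }a}(\Omega_a)_{jj}^2K_{ij}.$$

The individual draws contribute independent terms in $[0,\theta/M]$, with total mean $d_i$. Bernstein's inequality gives $|\hat d_i-d_i|\le\mu\theta$ w.h.p.

If $\hat d_i\le\theta/3$, then $d_i\le\theta/2$, and the row stays active. Otherwise we retire the row with $\theta_i=\theta$ and $\tilde d_i=\hat d_i$. Since $d_i\ge1$, every row is eventually retired, and

$$d_i\le\theta_i\le3\tilde d_i,\qquad|\tilde d_i/d_i-1|\le4\mu. \tag{3}$$

Only scales $\theta\ge d_{\min}$ are used. The matrix $\bar S=\tilde D^{-1/2}K\tilde D^{-1/2}$ satisfies $\|\bar S-S\|=O(\mu)$.

### B. Sparse factors of the symmetrized transition matrix

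Write $\bar S$ as a sum of $O(L^2)$ matrices $A$, one for each pair of levels $(a,a')$. The matrix $A$ keeps the entries for which $K_{ij}$ has level $a$ at scale $\theta_i$ and level $a'$ at scale $\theta_j$.

Draw fresh independent samples $\Omega$ of level $a$ and $\Omega'$ of level $a'$, and set

$$C=A\Omega,\qquad R=\Omega'A,\qquad U=\Omega'A\Omega.$$

The procedure of Sec. III B finds the rows of $C$ and, by the symmetry of $K$, the columns of $R$. The matrix $U=\Omega'C$ is then known as well.

For an odd function $f$ and a singular value decomposition $W=\sum_k\sigma_ky_kz_k^T$, write $f(W)=\sum_kf(\sigma_k)y_kz_k^T$. Define

$$f_t(x)=\frac{x}{x^2+t^2},\qquad\varphi_t(x)=\frac{x}{\sqrt{x^2+t^2}}.$$

The skeleton $Cf_\mu(U^T)R$ approximates $A$. Its middle factor can have norm of order $1/\mu$, which would be costly in a quantum circuit. We therefore rebalance the factors.

Fix an integer $\nu\ge1$ and put $t_j=\mu^{1-j/\nu}$ for $0\le j\le\nu$. Let $h_j=(t_{j+1}^2-t_j^2)f_{t_{j+1}}$ for $j<\nu$, and let $h_\nu(x)=x$. Set

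$$A_j=\varphi_{t_j}(C)\,h_j(U^T)\,\varphi_{t_j}(R). \tag{4}$$

**Lemma 2 (Sparse factorization).** *W.h.p. the matrices $C,U,R$ are entrywise nonnegative, have norm at most $4$, and have at most $3MN$ nonzero entries each. Moreover, $\|A-\sum_{j=0}^\nu A_j\|=O(\mu L)$.*

The proof is in Appendix B 1. Let $S_j$ be the symmetric part of the sum of the $A_j$ over all pairs of levels. Then

$$\Big\|S-\sum_jS_j\Big\|=O(\mu L^3)\le\epsilon/2. \tag{5}$$

## V. EIGEN-DECOMPOSITION

### A. Phase estimation of the transition matrix

A *block-encoding* of $W$ with normalization $\alpha$ is a unitary whose top-left block is $W/\alpha$. Appendix B 2 replaces the functions in Eq. (4) by polynomials, which gives matrices $\tilde S_j$ very close to $S_j$. For $j<\nu$, the matrix $\tilde S_j$ has a block-encoding with normalization $\tilde O(t_{j+1})$ and cost $\tilde O(1/t_j)$.

The expensive terms are thus also the small ones. Low's algorithm [18] exploits this to simulate $\tilde S=\sum_j\tilde S_j$ at cost $\tilde O(\epsilon^{-1/\nu})$ per unit time over long evolutions. We run QPE on this evolution and then apply $\tilde D^{-1/2}$ by amplitude amplification.

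### B. Extracting the leading eigenpairs

The setup produces classical data, so the same polynomials also multiply $\tilde S$ into a classical vector. Subspace iteration then selects the leading eigenpairs directly. This replaces the tomography and coupon collection of Ref. [2].

> **Algorithm 1: Quantum diffusion map with setup**
>
> **Input:** the data and an accuracy $\epsilon$.
> **Output:** the state (1), or the leading coordinates of the DM.
>
> 1. Compute $\tilde d_i$ and $\theta_i$ for all $i$, using Lemma 1.
> 2. Compute $C,U,R$ for every pair of levels, using Lemma 1.
> 3. Store these matrices and $\tilde D$ in qRAM.
> 4. For the quantum output, apply QPE for $\tilde S$ to $|\psi_0\rangle$.
> 5. Apply $\tilde D^{-1/2}$ by amplitude amplification of step 4.
> 6. For the classical output, run subspace iteration on $\tilde S$ instead of steps 4–5, and multiply the resulting vectors by $\tilde D^{-1/2}$.

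## VI. TIME COMPLEXITY

The following statements are proved in Appendix B.

**Theorem 1 (Transition matrix eigen-decomposition).** *Fix an integer $\nu\ge1$. In the model of Sec. III A, take any $N$ points in $\mathbb R^d$ with $d\le N$, and let $1/N\le\epsilon\le1/10$. W.h.p., steps 1–3 of Algorithm 1 produce a classical description of an $\epsilon$-approximation in time*

$$T_0=\frac{d}{\epsilon^2}\,N^{1+o(1)}\Big(\frac N{d_{\min}}\Big)^{1/27}\le\frac d{\epsilon^2}\,N^{28/27+o(1)}.$$

*Thereafter, for every input state, steps 4–5 perform an $\epsilon$-eigen-decomposition in time*

$$T_E=\tilde O\big(\sqrt{\kappa_D}\;\epsilon^{-1-1/\nu}\big),$$

*with $\tilde O(\sqrt{\kappa_D})$ uses of the input preparation and its inverse. Step 4 alone gives the eigenvalues and the states $|\tilde s_k\rangle$ in time $\tilde O(\epsilon^{-1-1/\nu})$.*

**Lemma 3 (Readout).** *Let $m\ge1$, and suppose that $\lambda_m-\lambda_{m+1}\ge\Delta$ for a known $\Delta\ge4\epsilon$. Step 6 takes time $\tilde O(Nm(\epsilon^{-3}+m)/\Delta)$. W.h.p. it finds numbers $\hat\lambda_k$ and orthonormal vectors $\hat s_k$, for $0\le k\le m$, with*

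$$|\hat\lambda_k-\lambda_k|\le2\epsilon,\qquad\|S\hat s_k-\hat\lambda_k\hat s_k\|\le2\epsilon.$$

*If $\lambda_k$ is at distance at least $\Delta$ from all other eigenvalues, then $\hat v_k=\tilde D^{-1/2}\hat s_k$ satisfies $\|D^{1/2}(\hat v_k-v_k)\|=O(\epsilon/\Delta)$ for a suitable sign of $v_k$.*

For fixed $m$, $\epsilon$ and $\Delta$, the DM therefore costs $dN^{28/27+o(1)}$ in total. The setup cannot be omitted.

**Theorem 2 (Necessity of a setup).** *Suppose that an algorithm accesses the data only through quantum queries to $i\mapsto x_i$. Let its setup make $Q_0$ queries and output classical information. Suppose that, with probability at least $0.9$, this information permits $\frac1{100}$-eigen-decompositions with $Q_E$ queries each. Then*

$$Q_0+\sqrt N\,Q_E=\Omega(N),$$

*even for data with $d=1$ and $\kappa_D\le2.01$.*

The coherent-state oracle of Ref. [2] can be simulated with two such queries, and that algorithm has $Q_0=0$. Its stated bound therefore fails if its errors are read as errors in the spectrum of $P$.

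The reason is that it multiplies the trace-one versions of $D^{-1/2}$, $K$ and $D^{-1/2}$. Their product is $S$ divided by $N(\sum_id_i^{-1/2})^2\ge N^2$, so the precision of its QPE must shrink with $N$.

## VII. DISCUSSION AND CONCLUSION

At fixed accuracy and bounded $\kappa_D$, a polylogarithmic eigen-decomposition of the Gaussian transition matrix is possible after a setup whose optimal exponent lies between $1$ and $28/27$. Quantum computation enters the setup only through tree search. Traversing the same trees classically gives the exponent $29/27$, so the quantum step halves the excess over linear time.

Three limitations remain.

- The factor $N^{o(1)}$ is $\exp O(\log^{5/6}N\,(\log\log N)^2)$, so the result is asymptotic.
- The error is additive. Gaps that shrink with $N$ require a correspondingly smaller $\epsilon$.
- The readout gain concerns a small number of coordinates, since all $N$ eigenvectors occupy $N^2$ entries.

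Whether the setup exponent can be brought down to $1$ is open.

## Appendix A: Neighbor search subroutine

We prove Lemma 1. Symbols introduced here are local to this appendix. Call $y\in Y$ a *neighbor* of $q$ if $\|q-y\|^2/2\le\Lambda$. Put

$$\tau=\lceil\sqrt L\rceil,\quad\eta=L^{-1/6},\quad u=\sqrt{52\tau/27},\quad b=\sqrt{4\tau/27},\quad F=\lceil L^3e^{28\tau/27}\rceil.$$

### 1. One filter

For $\alpha\in[0,1]$, define

$$\bar\alpha=\min(\alpha,0.9),\quad s=\sqrt{1-\bar\alpha^2},\quad w=\bar\alpha u+sb,\quad k(\alpha)=\min(\tau,\lceil w^2/2\rceil).$$

**Lemma 4.** *Let $k=k(\alpha)$, and let $p(\gamma)=\Pr[G\ge u,\ G'\ge\sqrt{2k}]$ for standard jointly Gaussian variables $G,G'$ with correlation $\gamma$.*

*(a) If $\gamma\ge\alpha$, then $p(\gamma)=\Omega(\tau^{-1}e^{-28\tau/27})$.*

*(b) If $\gamma\le2\eta$, then $p(\gamma)\le e^{-26\tau/27-k+4\eta\tau}$.*

*(c) If $k<\tau$ and $\gamma\le\alpha$, then $p(\gamma)\le\exp\big(-\frac{26}{27}\tau-(\tau-k)\frac{\alpha-\gamma}{1-\alpha}\big)$.*

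*Proof.* (a) By Slepian's inequality, $p$ increases with $\gamma$. We may therefore take $G'=\bar\alpha G+sG''$ with $G''$ independent of $G$. Since $\sqrt{2k}\le w+1/b$ and $s>1/3$, it suffices that $G\ge u$ and $G''\ge b+3/b$. The Gaussian tail lower bound gives the claim.

(b) Put $V=u^2+2k\le4\tau$. The event implies $uG+\sqrt{2k}\,G'\ge V$, and the left side has variance at most $(1+2\eta)V$. Hence $p(\gamma)\le e^{-(1-2\eta)V/2}$.

(c) At $\bar\alpha=0.9$ we have $w^2/2>\tau$. Thus $k<\tau$ forces $\alpha=\bar\alpha<0.9$ and $w\le\sqrt{2k}<\sqrt{2\tau}$. The case $\gamma=-1$ is trivial.

Otherwise, since $w\ge\gamma u$ and $u\ge\gamma w$, the point of the wedge $\{G\ge u,\ G'\ge w\}$ closest to the origin in the standard Gaussian plane is its apex. The supporting half-plane there gives

$$p(\gamma)\le\exp\Big(-\frac{u^2}2-\frac{(w-\gamma u)^2}{2(1-\gamma^2)}\Big).$$

Also $\tau-k\le\tau-w^2/2$. After rescaling to $\tau=1$, it suffices to prove

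$$\frac{(w-\gamma u)^2}{2(1-\gamma^2)}\ge s\Big(1+\frac\alpha5\Big)(\alpha-\gamma) \tag{A1}$$

and

$$s\Big(1+\frac\alpha5\Big)(1-\alpha)\ge1-\frac{w^2}2. \tag{A2}$$

For (A1), let $l(\gamma)=\frac{145}{144}-\frac\gamma6$, which is at least $1-\gamma^2$. Put $c_1=bs/l(\alpha)$ and $c_2=u-c_1/6$. Then

$$w-\gamma u=c_1l(\gamma)+c_2(\alpha-\gamma).$$

Since $(x+y)^2\ge4xy$, the left side of (A1) is at least $2c_1c_2(\alpha-\gamma)$.

Because $143^2+24^2=145^2$, Cauchy–Schwarz gives $l(\alpha)\ge\frac{143}{144}s$. Hence $c_1\le0.3876$, $c_2\ge1.323$ and $2bc_2\ge1.018$. On the other hand,

$$\Big(1+\frac\alpha5\Big)l(\alpha)=\frac{145}{144}+\frac{5\alpha}{144}-\frac{\alpha^2}{30}\le1.016.$$

Therefore $2c_1c_2=2bc_2s/l(\alpha)\ge s(1+\alpha/5)$, which proves (A1).

For (A2), note that $1-w^2/2=(1+24s^2)/27-ub\,\alpha s$ and $ub=\sqrt{208}/27\ge8/15$. It is enough to show that

$$s(135-36\alpha-27\alpha^2)\ge5+120s^2.$$

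Since $\alpha\le\alpha^2+\frac14$, the left side is at least $63s+63s^3$. Finally, for $s>1/3$,

$$63s^3-120s^2+63s-5=(63s-6.6)(s-0.9)^2+0.09s+0.346>0.\qquad\square$$

### 2. Cells and balanced shells

Take $\lceil3L\rceil$ independent standard Gaussian projections. Cut each line into randomly shifted intervals of length $L^2/3$. Two points share a *cell* if they share all their intervals.

A given pair at distance at most $\sqrt{2\Lambda}$ is separated with probability $O(L^{-1/2})$. A pair at distance above $L^2$ shares an interval of one projection with probability below $1/e$. Thus, with probability at least $1-1/N$, the data points in every cell have diameter at most $L^2$. We work in one such cell, and all centers below lie in its convex hull.

Let $r_0=1/(3L^2)$ and $\zeta=L^{-5}$. A *shell* with center $o$ and radius $r=r_0(1+\zeta)^j$, where $j\ge0$, is a set of points with $r\le\|y-o\|<(1+\zeta)r$. Points with $\|y-o\|<r_0$ form a shell of radius $0$. Write $\hat y$ for the unit vector along $y-o$, chosen arbitrarily if $y=o$.

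A shell of positive radius is *balanced* if the mean of its vectors $\hat y$ has norm at most $\eta$. For any unit vector $e$, Markov's inequality applied to $1+\langle e,\hat y\rangle$ shows that a balanced shell $B$ satisfies

$$\#\{y\in B:\langle e,\hat y\rangle\le2\eta\}\ge\eta|B|/2. \tag{A3}$$

The procedure Split takes a set and a center, and cuts the set into shells. It outputs the shell of radius $0$, if there is one. For each shell of radius $r>0$ it does the following.

1. While the remaining points are unbalanced, let $c$ be their centroid. Remove those with $\|y-c\|^2\le(1-\eta^2/4)r^2$, and apply Split to them with center $c$.
2. Output the balanced remainder, if it is nonempty.

In step 1 we have $\|c-o\|\ge(\eta-\zeta)r$. The mean of $\|y-c\|^2$ is therefore at most $(1-\eta^2/2)r^2$. By Markov's inequality, each round removes at least an $\eta^2/4$ fraction of the points, so there are $O(L/\eta^2)$ rounds.

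Each recentering multiplies the radius by at most $\sqrt{1-\eta^2/4}$. A chain of recenterings thus has length at most $J=O(\eta^{-2}\log L)$. It follows that Split outputs a partition into $L^{O(J)}$ shells and takes time $dL^{O(1)}$ per point. If its input lies in one shell, at most one output shell is not recentered.

### 3. The tree and its size

A node is a shell $B$ together with two counters $\mathsf m$ and $\mathsf t$. The roots are obtained by applying Split to the part of $Y$ in each cell, with one of its points as center. Their counters are zero.

A node is *terminal* if $r=0$, or $\mathsf m\ge\ln n$, or $\mathsf t\ge\Lambda+1$. At any other node, draw $F$ fresh standard Gaussian vectors $g$. For each $g$ and each $k\in\{1,\dots,\tau\}$, apply Split with the current center to

$$\{y\in B:\langle g,\hat y\rangle\ge\sqrt{2k}\}.$$

The outputs are the children labeled $(g,k)$. Their counters are $\mathsf m+k$ and $\mathsf t+\tau-k$.

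Every step increases $\mathsf m+\mathsf t$ by $\tau$. The depth $h$ therefore satisfies $\tau h\le\ln H+1+\tau$. Our parameters give

$$L^{O(Jh)}\,e^{O(\eta L+\tau J)}\,F=e^{O(L^{5/6}\log^2L)}=N^{o(1)}. \tag{A4}$$

A point passes a filter with label $k$ with probability at most $e^{-k}$. So the expected sum of $|B|e^{-\mathsf t}$ grows by a factor of at most $\tau Fe^{-\tau}=L^{O(1)}e^{\tau/27}$ per generation. Since $\mathsf t\le\Lambda+1+\tau$, the expected total size of all nodes is at most

$$ne^\Lambda H^{1/27}N^{o(1)}=H^{28/27}N^{o(1)}.$$

Each stored point costs $dN^{o(1)}$ time to process, which gives the expected construction time.

### 4. The part of the tree seen by a query

The query $q$ starts at all roots of its cell. At a node with center $o$ and radius $r$, put

$$r_q=\|q-o\|,\qquad\gamma_y=\langle\hat q,\hat y\rangle,\qquad E(\gamma)=\tfrac12(r_q^2+r^2)-r_qr\gamma.$$

The shell has thickness at most $r_0$, and all distances are at most $L^2$. Hence

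$$\big|\,\|q-y\|^2/2-E(\gamma_y)\big|\le1\qquad(y\in B). \tag{A5}$$

The query applies the first of these rules that fits.

1. If $E(1)>\Lambda+1$, it abandons the node.
2. If the node is terminal or $E(0)\le\Lambda+1$, it scans $B$.
3. It solves $E(\alpha)=\Lambda+1$ for $\alpha\in(0,1]$. It then visits all children labeled $(g,k(\alpha))$ with $\langle g,\hat q\rangle\ge u$.

*Correctness.* Let $y\in B$ be a neighbor. By Eq. (A5), rule 1 does not apply, and under rule 3 we have $\gamma_y\ge\alpha$. By Lemma 4(a), some visited child contains $y$, except with probability $e^{-\Omega(L^2)}$. So a neighbor in the cell of $q$ is scanned w.h.p.

*Visited nodes.* The query passes a filter with probability at most $e^{-26\tau/27}$. The expected number of visited children of a node is thus at most $L^{O(J)}e^{2\tau/27}$. By Eq. (A4), the expected number of visited nodes is at most $H^{2/27}N^{o(1)}$.

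*Scanned points.* Define

$$\xi(y)=\frac{\max\{0,\ \|q-y\|^2/2-\Lambda-2\}}{\Lambda+1}.$$

Let $\iota\le J$ count the steps on the path to a node at which recentering occurred. We give each node two potentials:

$$\Phi=\sum_{y\in B}e^{-(\Lambda+1-\mathsf t)\xi(y)},\qquad\Psi=\frac{|B|}n\,e^{\mathsf m-\tau\iota}.$$

For light $q$, their sums over the roots are at most $e^2L^2$ and $1$, respectively. We bound their growth at a node where rule 3 applies, conditioning on all earlier randomness.

If $\xi(y)>0$ and $k<\tau$, then Eq. (A5) gives

$$\frac{\alpha-\gamma_y}{1-\alpha}=\frac{E(\gamma_y)-E(\alpha)}{E(\alpha)-E(1)}\ge\xi(y).$$

By Lemma 4(c), $q$ and $y$ both pass a given filter with probability at most $e^{-26\tau/27-(\tau-k)\xi(y)}$. This bound is immediate when $\xi(y)=0$ or $k=\tau$. The expected sum of $\Phi$ over the visited children is therefore at most $Fe^{-26\tau/27}\Phi$.

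For $\Psi$, fix one filter. Its recentered children contain at most $|B|$ points in total, and $\mathsf m-\tau\iota$ does not increase for them. They contribute at most $e^{-26\tau/27}\Psi$ in expectation.

The remaining child is balanced about $o$. By Eq. (A3), its size is at most $2/\eta$ times the number of points that pass the filter and have $\gamma_y\le2\eta$. By Lemma 4(b), it contributes at most $(2/\eta)e^{-26\tau/27+4\eta\tau}\Psi$ in expectation.

Both potentials thus grow in expectation by at most $L^{O(1)}e^{2\tau/27+4\eta\tau}$ per generation. Their expected sum over all visited nodes is at most $H^{2/27}N^{o(1)}$.

Every scanned node falls under one of three cases.

- If $\mathsf t\ge\Lambda+1$, then $|B|\le\Phi$.
- If $\mathsf m\ge\ln n$, then $|B|\le e^{\tau J}\Psi$.
- Otherwise $E(0)\le\Lambda+1$. This includes $r=0$, where $E$ is constant and every $\xi(y)$ vanishes. For $r>0$, Eq. (A3) gives at least $\eta|B|/2$ points with $\gamma_y\ge-2\eta$. Since $r_qr\le E(0)$, these points have $\xi(y)\le2\eta$. In either case, $|B|\le(2/\eta)e^{2\eta(\Lambda+1)}\Phi$.

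The expected number of scanned points is therefore also at most $H^{2/27}N^{o(1)}$.

### 5. Quantum search

We use Theorem 2 of Ref. [15]. Consider a binary backtracking tree with $T$ vertices and depth at most $z$. A quantum algorithm finds a marked vertex, or reports that there is none, with $O(\sqrt T z^{3/2}\log z\log(1/\delta))$ evaluations of the backtracking rules and failure probability $\delta$.

Encode the choices of filter, shell and scanned point in binary. This gives a tree of polylogarithmic depth and expected size $H^{2/27}N^{o(1)}$. Its rules can be evaluated from qRAM in time $\tilde O(d)$. We mark the neighbors not yet found and repeat the search. A light point has at most $L^2$ neighbors, so $L^2+1$ searches suffice.

Finally, cut off the construction and the searches at the times corresponding to $20$ times the expected-size bounds. By Markov's inequality, any given neighbor is still found with probability at least $1/2$. Taking the union of the checked outputs of $O(L)$ independent copies proves Lemma 1. $\square$

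## Appendix B: Complexity analysis

### 1. Accuracy of the sparse factors

We prove Lemma 2. Entrywise $0\le A\le\bar S$, so $\|A\|\le2$. By Eq. (3), $A_{ij}^2\le9p_ap_{a'}$. Each row has at most $2/p_a$ nonzero entries, and each column has at most $2/p_{a'}$.

By the Chernoff bound, w.h.p. the support of every row receives at most $3M$ draws from $\Omega$. Likewise, the support of every column receives at most $3M$ draws from $\Omega'$. This proves the sparsity claim. It also shows that the columns of $A$ and $R$ have squared norm $O(p_a)$, and that the rows of $A$ and $C$ have squared norm $O(p_{a'})$.

*A sampling bound.* Let $W$ be an $N\times N$ matrix independent of $\Omega$, with $\|W\|\le4$ and squared column norms $O(p_a)$. We claim that w.h.p., for all $t\ge\mu$,

$$\pm(W\Omega^2W^T-WW^T)\preceq\frac\mu{2t}\,(WW^T+t^2I). \tag{B1}$$

We use the following case of the matrix Bernstein inequality [19]. Take independent positive semidefinite $N\times N$ matrices of norm at most $\rho$, whose expectations sum to at most $I$. For $\delta\le1$, their sum deviates from its mean by more than $\delta$ with probability at most $2Ne^{-\delta^2/(3\rho)}$.

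Conjugate by $(WW^T+t^2I)^{-1/2}$ and apply this inequality to the individual draws, with $\rho=O(1/(Mt^2))$ and $\delta=\mu/(4t)$. The failure probability is $e^{-\Omega(L^2)}$. A union bound covers all $t=2^j\mu\le8$. The spare factor of two covers intermediate values of $t$, and also larger values because $\|W\|\le4$. This proves Eq. (B1).

Apply Eq. (B1) to $W=A$ and $W=R$ with the sample $\Omega$. Apply it to $W=A^T$ and $W=C^T$ with the sample $\Omega'$. The cases $A$ and $A^T$ give $\|C\|^2,\|R\|^2\le7$, which justifies the other two. These in turn give $\|U\|^2\le11$.

*The skeleton.* Put

$$T=A(R^TR+\mu^2I)^{-1}R^T,\qquad A'=A-TR=\mu^2A(R^TR+\mu^2I)^{-1},\qquad G=UU^T+\mu^2I.$$

At $t=\mu$, Eq. (B1) gives $A^TA\preceq2(R^TR+\mu^2I)$ and $RR^T\preceq2G$. Hence

$$\|T\|\le\sqrt2,\qquad\|A'\|\le\sqrt2\,\mu,\qquad\|G^{-1/2}R\|\le\sqrt2.$$

The matrix $A'=A-TR$ is independent of $\Omega$ and has squared column norms $O(p_a)$. Applying Eq. (B1) to it gives $\|A'\Omega\|\le2\mu$. Since $C=TU+A'\Omega$ and $f_\mu(U^T)=U^TG^{-1}$,

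$$A-Cf_\mu(U^T)R=A'+\mu^2TG^{-1}R-A'\Omega\,U^TG^{-1}R. \tag{B2}$$

The right side has norm at most $(\sqrt2+2+2\sqrt2)\mu\le7\mu$.

*Rebalancing.* Let $(X,Y)$ be either $(C^TC,U^TU)$ or $(RR^T,UU^T)$. For $t\ge\mu$, write $\omega^2=t^2+z^2$. Then

$$\sqrt{Y+t^2I}-\sqrt{X+t^2I}=\frac2\pi\int_0^\infty z^2\big[(X+\omega^2I)^{-1}-(Y+\omega^2I)^{-1}\big]\,dz.$$

By Eq. (B1) at $\omega$, the bracket has norm at most $\mu/\omega^3$. Its norm is also at most $\|X-Y\|/\omega^4=O(\mu/\omega^4)$. The difference of square roots therefore has norm $O(\mu\log(1/\mu))=O(\mu L)$.

Put $g_j=f_{t_j}-f_{t_{j+1}}$ for $j<\nu$, and $g_\nu=f_1$. Then $\sum_jg_j=f_\mu$ and $h_j(x)=(x^2+t_j^2)g_j(x)$.

Fix $j$, and write $t=t_j$ and $g=g_j(U^T)$. Let $X_1,Y_1$ denote the square roots $\sqrt{X+t^2I}$ and $\sqrt{Y+t^2I}$ for the first pair above, and $X_2,Y_2$ those for the second. We have $h_j(U^T)=Y_1gY_2$, so

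$$CgR-A_j=\varphi_t(C)\big[(X_1-Y_1)gX_2+Y_1g(X_2-Y_2)\big]\varphi_t(R).$$

The outer factors are contractions. Since $0\le g_j\le f_t$ on $[0,\infty)$, both $Y_1g$ and $gY_2$ are contractions. Equation (B1) gives $\|Y_2^{-1}X_2\|\le\sqrt2$.

Thus $\|CgR-A_j\|=O(\mu L)$. Summing over $j$ and using Eq. (B2) proves Lemma 2. $\square$

### 2. Block-encodings

Let $W$ be one of $C,U^T,R$. We use the weighted walk construction of Ref. [20], with an easily computed substitute for the principal eigenvector. Put

$$Z=\frac18\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad z=\sum_{n=0}^{\ell}Z^n\mathbf 1.$$

Since $\|Z\|\le1/2$, every entry of $Z^{\ell+1}\mathbf 1$ is at most $1$. Hence $z\ge\mathbf 1$ and $Zz\le z$ entrywise. For suitable amplitudes $c_i$, we can therefore define

$$V|i\rangle|0\rangle=|i\rangle\Big(\sum_j\sqrt{Z_{ij}z_j/z_i}\,|j\rangle+c_i|\perp\rangle\Big),$$

where $|\perp\rangle$ is orthogonal to all index states.

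Binary trees of partial sums implement $V$ in polylogarithmic time [21]. Computing $z$ and these trees takes time $\tilde O(MN)$. The matrix element of $V^\dagger\,\mathrm{SWAP}\,V$ between $|i,0\rangle$ and $|j,0\rangle$ is $Z_{ij}$. This block-encodes $W$ with normalization $8$.

For $\mu\le t\le1$, consider the odd functions $\varphi_t(8x)$ and $tf_t(8x)$. Both are bounded and analytic for $|\operatorname{Im}x|\le t/16$. Their Chebyshev series on $[-1,1]$ therefore reach error $N^{-3}$ at degree $\tilde O(1/t)$. Both also have total variation $O(1)$. Their $n$th coefficients are thus $O(1/n)$, and the retained coefficients have absolute sum $O(L)$.

A Chebyshev polynomial of degree $n$ in the singular values costs $n$ uses of a block-encoding. Normalizations multiply under products and add under sums [22].

Substitute the truncated series into Eq. (4), and sum and symmetrize as before. This gives real symmetric matrices $\tilde S_j$ with $\|\tilde S_j-S_j\|=\tilde O(N^{-3})$. Their block-encodings have normalization $\alpha_j$ and cost $\Gamma_j$, where

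$$\alpha_j=\tilde O(t_{j+1}),\qquad\Gamma_j=\tilde O(1/t_j),\qquad t_{\nu+1}:=1. \tag{B3}$$

By Eqs. (3) and (5), $\tilde D$ and $\tilde S=\sum_j\tilde S_j$ form an $\epsilon$-approximation.

The setup uses the listing procedure of Eq. (2) polylogarithmically many times, always with $\theta\ge d_{\min}$. Since $M=\tilde O(\epsilon^{-2})$, this gives the stated $T_0$. Only polynomially many high-probability events are involved, so they hold together w.h.p.

### 3. Eigen-decomposition and readout

We use Theorem 7 of Ref. [18] in the following form. Suppose that a Hamiltonian is a sum of a fixed number of Hermitian terms, block-encoded with normalizations $\alpha_j$ and costs $\Gamma_j$. Its evolution for time $t$ can be implemented to error $\delta$ at cost $\sum_j(1+t\alpha_j)\Gamma_j$, up to factors polylogarithmic in $t\max_j\alpha_j$, $1/\delta$ and the dimension. The same holds for the controlled evolution.

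By Eq. (B3), evolving under $\tilde S$ for any time $O(1/\epsilon)$ costs $\tilde O(\epsilon^{-1-1/\nu})$. QPE with a coherent median of $O(L)$ repetitions then produces $\sum_k\beta_k|\chi_k\rangle|\tilde s_k\rangle$ to any inverse-polynomial error.

Next, conditioned on the index $i$, rotate an ancilla to the amplitude $\sqrt{\tilde d_{\min}/\tilde d_i}$. The flagged component is proportional to the state (1) and has norm $\Omega(\kappa_D^{-1/2})$. Fixed-point amplitude amplification [23] reaches it to within $1/N$ using $O(\sqrt{\kappa_D}\,L)$ runs of the whole circuit and its inverse. This proves Theorem 1. $\square$

For Lemma 3, the Chebyshev recurrence multiplies $\tilde S$ into a classical vector in time $\tilde O(MN/\mu)=\tilde O(N\epsilon^{-3})$. The matrix $I+\tilde S$ is positive definite and has norm at most $3$. It has a gap of at least $\Delta/2$ after its first $m+1$ eigenvalues.

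Start subspace iteration from $m+1$ Gaussian vectors. W.h.p. the tangent of the largest angle to the leading eigenspace is $N^{O(1)}$, and each iteration multiplies it by at most $1-\Delta/6$. After $O(L/\Delta)$ iterations it is below $N^{-3}$. Each iteration costs $m+1$ products and an $O(Nm^2)$ orthogonalization.

Diagonalizing $\tilde S$ on the final subspace gives eigenvalue errors and residuals below $\epsilon$ for $\tilde S$. They are therefore below $2\epsilon$ for $S$.

If $\lambda_k$ is $\Delta$-separated, the component of $\hat s_k$ orthogonal to $s_k$ has norm at most $2\epsilon/(\Delta-2\epsilon)\le4\epsilon/\Delta$. Since $\|D^{1/2}\tilde D^{-1/2}-I\|\le\epsilon$, Lemma 3 follows. $\square$

### 4. Lower bound

We prove Theorem 2. Let $n=\lfloor N/3\rfloor$. The first $n$ addresses hold the *probes* $x_i=iL\in\mathbb R$. Every other address $j$ holds either $jL$ or a copy of a probe, and each probe has at most one copy.

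Up to $o(1)$ in norm, $S$ is a projector with blocks $(1)$ and $\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. Also $\kappa_D\le2.01$. With $\epsilon=0.01$, the matrix $\tilde S$ is within $0.02$ of this projector, so its eigenvalues are within $0.02$ of $0$ or $1$.

Take $|\psi_0\rangle=|i\rangle$ for a probe $i$, and let $w$ be its weight on the eigenvalues near $0$. The number $\langle i|\tilde S|i\rangle$ is within $0.02$ of $1-w$. It is also within $0.02$ of $1$ if the probe has no copy, and of $1/2$ if it has one. Hence $w\le0.04$ in the first case and $w\ge0.46$ in the second.

Applying $\tilde D^{-1/2}$ and normalizing changes the outcome probabilities of the eigenvalue register by a factor of at most $2.06$. An estimate below $1/2$ thus appears with probability at most $0.1$ without a copy, and at least $0.2$ with one. So $O(Q_E)$ queries test a probe with bounded error.

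Quantum search over $n$ bounded-error tests needs $O(\sqrt n)$ calls [24]. We can therefore decide whether every probe has a copy with $Q_0+O(\sqrt N\,Q_E)$ queries.

We now apply the adversary bound [25]. Suppose that each no-instance is related to at least $k$ yes-instances, and each yes-instance to at least $k'$ no-instances. Suppose also that, for any instance and address, at most one related instance differs at that address. Then $\Omega(\sqrt{kk'})$ queries are required.

Let the yes-instances have all $n$ copies, and let the no-instances lack exactly one. Relate two instances when they differ at a single address. The condition on addresses holds, with $k=N-2n+1$ and $k'=n$. The bound is $\Omega(N)$, which proves Theorem 2. $\square$
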